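\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}

\title{Counting molecules beyond detector saturation:\\ Confidence intervals with sharp minimax guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Photon coincidences recorded by a scanning microscope carry information on the number $N$ of fluorescent markers in an image segment. Proksch, Werner, Keller-Findeisen, Ta and Munk proved a normal approximation for an estimator of $N$ with error $O(t^{-1/6}\log^{2/3}t)$, where $t$ is the number of pulses per pixel. Their theorem keeps $N$ fixed and lets the number $m$ of detectors diverge. We show that every fixed $m\ge2$ suffices, with a studentized error of order $t^{-1/2}$. We then let $N$ grow polynomially in $t$, so that the detectors may be saturated throughout the segment. For a Gaussian point spread function, a fine scanning grid, unknown positions and an unknown common brightness, we determine the asymptotic minimax coverage of confidence intervals of given length, including the constant. If the brightness is bounded below, the minimax standard error for up to $n$ markers is asymptotically $n^2/\sqrt{6\pi(\zeta(3)-\zeta(4))\,m(m-1)\,T}$, where $T$ is the number of pulses per unit area. A single detector attains the same rate up to a factor $t^{o(1)}$.
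\end{abstract}

\noindent\textit{AMS classification numbers:} 62F25, 62C20, 60F05.

\section{Introduction}

\subsection{Antibunching microscopy}
The intensity of a fluorescence image measures the product of the number of markers and their brightness. The two factors can be separated because a marker emits at most one photon per excitation pulse. An antibunching microscope exploits this by dividing the collected light among $m$ detectors and recording how many of them respond to each pulse \cite{Ta15}. A detector does not distinguish one photon from several. In a dense sample all detectors respond to almost every pulse, and the brightest pixels become uninformative.

\subsection{Towards counting with few detectors}
Statistical guarantees for this microscope were given by Proksch et al.\ \cite{P}. They segment the image and estimate the count $N$ in a segment from a model truncated at $m$ photons. Their main result \cite[Theorem 4.2]{P} bounds the Kolmogorov distance between $\sqrt t(\widehat N-N)$ and a normal law by $C\log(t)^{2/3}t^{-1/6}$. It requires $m\to\infty$ with $m\le5\log t$ while $N$ is fixed, so that eventually there are more detectors than markers. For fixed $m$ they report a systematic underestimation of large counts.

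For identical emitters in a single focus, Ta et al.\ \cite{Ta10} fit the response distribution of four detectors. Likelihood methods for detectors that resolve photon numbers are studied in \cite{Li,Zhang}. Schmidt-Hieber et al.\ \cite{SH} analyse the related binomial problem with $N\to\infty$ and bounded mean, where the sample size $N^4$ already appears as an obstruction to exact recovery. Fiur\'a\v sek \cite{Fiu} has recently analysed moment estimators that are exact up to $m$ photons, and extends their range by adding optical losses. We are not aware of a minimax theory for scanned samples with unknown positions and saturating detectors.

\subsection{Our approach}
We work with the probabilities that one or two given detectors stay silent. These have a product form that needs no truncation and is well known in quantum optics. In particular, Lachman et al.\ \cite{Lach} use them to certify nonclassical light from many emitters. To deal with saturation we use pixels away from the segment, where the tail of the point spread function (PSF) attenuates the signal. Reconstruction from one detector at several \emph{known} attenuations is an established method \cite{Rossi}. Here the attenuation of each marker depends on its unknown position. The main task is to show that these $2N$ nuisance parameters can be eliminated without affecting the leading error term.

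\subsection{Our contribution}
In the setting of \cite{P}, Theorem~\ref{thm:fixed} provides an estimator that works for every fixed $m\ge2$ and satisfies a studentized Berry--Esseen bound of order $t^{-1/2}$. For dense samples and a Gaussian PSF we proceed in three steps.
\begin{description}
\item[S1: Extrapolation.] The unsaturated pixels yield a pilot estimate of $1/N$ and a prediction of the spatial profile of the antibunching signal.
\item[S2: Estimation.] The observed antibunching signal is regressed on this profile.
\item[S3: Confidence.] A central limit theorem, uniform over the configurations, yields confidence intervals.
\end{description}
Theorem~\ref{thm:clt} analyses this procedure. Theorem~\ref{thm:minimax}, our main result, shows that no method has asymptotically better worst-case coverage at the same interval length. Both theorems allow $m$ to be fixed or to grow as in \cite{P}.

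Section~\ref{sec:model} sets up the model. Sections~\ref{sec:fixed} and~\ref{sec:dense} treat fixed and dense samples, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

\section{Modelling, notation and prerequisites}\label{sec:model}

A segment $R$ contains $N\ge1$ markers at unknown positions $y_1,\dots,y_N$, with unknown common brightness $p\in(0,1)$. The PSF $h$ is known and takes values in $[0,1]$. Each pixel $x$ of a finite set $\X$ receives $t$ pulses. In one pulse, marker $j$ sends a photon with probability $p\,h(x-y_j)$, and the photon reaches a uniformly chosen detector. Markers, pulses and pixels are independent. We assume that neither background nor markers outside $R$ contribute on $\X$. These idealizations also underlie the counting identity in \cite{P}. We write
\[
q=p/m,\qquad \nu=1/N,\qquad \lambda=Nq,\qquad g_l(x)=\frac1N\sum_{j=1}^N\bigl(\lambda h(x-y_j)\bigr)^l .
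\]
Thus $\lambda$ is the mean number of photons per detector when all markers are in focus.

For one pulse at $x$, let $Z_i$ indicate that detector $i$ is silent. We observe $S=\sum_iZ_i$. For $k\le m$ put $U_k=\binom Sk/\binom mk$ and $a_k(x)=\E U_k$, and let $\hat a_k(x)$ be the average of $U_k$ over the $t$ pulses. This is a linear function of the multinomial data of \cite{P}. Define
\[
\ell=-\log a_1,\qquad d=\log(a_1^2/a_2),\qquad b=Nd,
\]
where $d$ and $b$ require $m\ge2$. The plug-in estimators of $\ell$ and $d$ are $\hat\ell$ and $\hat d$.

\begin{lem}[Exact model]\label{lem:model}
We have $a_k(x)=\E[Z_1\cdots Z_k]=\prod_j(1-kq\,h(x-y_j))$ and
\begin{equation}\label{eq:series}
\ell=\sum_{l\ge1}\frac{\nu^{l-1}}{l}\,g_l,\qquad b=\sum_{l\ge2}\frac{2^l-2}{l}\,\nu^{l-2}g_l .
\end{equation}
Moreover $1-g_1\le a_1\le e^{-g_1}$ and $b\ge\max\{g_2,\ell^2\}$.
\end{lem}

Throughout, $\Phi$ is the standard normal distribution function. An estimator is set to $1$ whenever its definition does not apply.

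\section{Statistical molecule counting with two detectors}\label{sec:fixed}

In this section $m\ge2$, the pixels and the sample are fixed. We adopt the translation invariance of \cite[Assumption 4.1]{P}, which holds, for example, for markers on a periodic grid.

\begin{ass}\label{ass:fixed}
The sums $H_l=\sum_{x\in\X}h(x-y)^l$, $l\ge1$, are positive and do not depend on the admissible position $y\in R$.
\end{ass}

Let $F(u)=\sum_{l\ge1}H_lu^l/l$ for $0\le u<1$. Summing logarithms in Lemma~\ref{lem:model} over the pixels removes the positions:
\begin{equation}\label{eq:two}
-\sum_{x\in\X}\log a_k(x)=N\,F(kq),\qquad k=1,2 .
\end{equation}
We will see that $F(2q)/F(q)$ is strictly increasing on $(0,1/2)$. Hence \eqref{eq:two}, with $\hat a_k$ in place of $a_k$, has at most one solution $(\widehat N_R,\hat q)\in(0,\infty)\times(0,1/2)$. Put
\begin{equation}\label{eq:sigmaR}
\sigma_R^2=\sum_{x\in\X}\operatorname{Var}_x\left(\frac{F'(q)\,U_2/a_2(x)-2F'(2q)\,U_1/a_1(x)}{2F(q)F'(2q)-F(2q)F'(q)}\right),
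\end{equation}
where $\operatorname{Var}_x$ refers to one pulse at $x$. Define $\hat\sigma_R$ by inserting $\hat q$, $\hat a_k$ and empirical variances.

\begin{thm}\label{thm:fixed}
Let $m\ge2$ and let Assumption~\ref{ass:fixed} hold. Then $\sigma_R>0$ if $x\mapsto h(x-y_1)$ takes two different positive values on $\X$, or if some pixel receives light from two markers. Whenever $\sigma_R>0$, there are constants $C,c>0$, independent of $t$, such that
\[
\sup_{s\in\R}\left|\PP\left(\frac{\sqrt t\,(\widehat N_R-N)}{\hat\sigma_R}\le s\right)-\Phi(s)\right|\le\frac C{\sqrt t},\qquad
\PP\left(|\widehat N_R-N|\ge\tfrac12\right)\le Ce^{-ct}.
\]
The first bound also holds with $\sigma_R$ in place of $\hat\sigma_R$.
\end{thm}

\begin{rem}
\begin{itemize}
\item[(i)] The estimator differs from that of \cite{P}. The conditions $m\to\infty$ and $p<1/2$ and the Hessian condition of \cite[Theorem 4.2]{P} are not needed.
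\item[(ii)] Suppose $M$ segments are selected from independent data and each satisfies the assumptions. Conditionally on the selection, the intervals $\widehat N_R\pm\Phi^{-1}(1-\frac\alpha{2M})\hat\sigma_R/\sqrt t$ form a molecular map with simultaneous coverage at least $1-\alpha-O(t^{-1/2})$.
\end{itemize}
\end{rem}

\section{Statistical molecule counting in dense samples}\label{sec:dense}

The estimator $\widehat N_R$ requires a silent detector at every pixel. For a cluster in focus this takes at least of order $e^{\lambda}/m$ pulses. If $h$ takes only the values $0$ and $1$, an exponential cost is unavoidable, because with far fewer pulses the data are constant with high probability. For a Gaussian PSF the cost turns out to be polynomial. We take the standard deviation of the PSF as the unit of length and let $t\to\infty$.

\begin{ass}\label{ass:dense}
Let $h(x)=e^{-|x|^2/2}$ on $\R^2$ and $R=\{|y|\le D\}$ with $D>0$ fixed. Put $\varrho=\sqrt{\log t}$ and $\X=\Delta\mathbb Z^2\cap\{|x|\le2\varrho\}$. The pixel size $\Delta=\Delta_t$ and the number $m=m_t\ge1$ of detectors satisfy
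\[
\Delta\varrho\to0,\qquad 1/\Delta=t^{o(1)},\qquad m=t^{o(1)} .
\]
\end{ass}

For example, one may take $\Delta=1/\log t$ and $m=2$. Let $T=t/\Delta^2$ be the number of pulses per unit area. For a fixed $c_0>0$ we consider the configurations
\[
\Theta_t=\{(N,p,y_1,\dots,y_N):\ 1\le N\le t,\ \ 0<p<1,\ \ Np\ge c_0,\ \ y_j\in R\}.
\]
The positions need not be separated or lie on the grid. The procedure uses the tuning parameters
\[
L=\lceil\log\log\log t\rceil,\qquad \kappa=\lceil 9\log t/\log\log t\rceil .
\]

\medskip\noindent\textbf{S1: Extrapolation.}
Let $r$ be the maximum of $2\varrho/\sqrt L$ and of all numbers $|x|+\Delta$ with $x\in\X$ and $\hat a_1(x)<1/2$. Put $e_r(x)=e^{(r^2-|x|^2)/2}$ and $z=qe^{-r^2/2}$. By \eqref{eq:series},
\begin{equation}\label{eq:El}
\ell(x)=\sum_{l\ge1}e_r(x)^lE_l(x),\qquad E_l(v)=\frac{z^l}l\sum_{j=1}^Ne^{l\,v\cdot y_j-l|y_j|^2/2},\quad v\in\mathbb C^2 .
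\end{equation}
Let $\E_G$ denote the average over a standard normal vector $G$ in $\R^2$. Since $\E_Ge^{cG\cdot y}=e^{c^2|y|^2/2}$ for $c\in\mathbb C$,
\begin{equation}\label{eq:ident}
\begin{gathered}
\E_GE_1(G)=Nz,\qquad 2\,\E_GE_2(G/\sqrt2)=Nz^2,\\
g_l(x)=(Nz)^{l-1}e_r(x)^l\,\E_GE_1\bigl(lx+\mathrm i\sqrt{l-1}\,G\bigr).
\end{gathered}
\end{equation}
Choose real polynomials $\hat P_1,\dots,\hat P_L$ of degree at most $\kappa$ that minimize
\[
\sum_{x\in\X,\ |x|\ge r}\Bigl(\hat\ell(x)-\sum_{l=1}^Le_r(x)^l\hat P_l(x)\Bigr)^2 .
\]
Guided by \eqref{eq:ident}, put $\hat\mu=\E_G\hat P_1(G)$ and
\[
\tilde\nu=\frac{2\,\E_G\hat P_2(G/\sqrt2)}{\hat\mu^2},\qquad
\hat g_l(x)=\hat\mu^{\,l-1}e_r(x)^l\,\E_G\hat P_1\bigl(lx+\mathrm i\sqrt{l-1}\,G\bigr),\quad l=2,3,4 .
\]
These quantities are real, by the symmetry of $G$.

\medskip\noindent\textbf{S2: Estimation.}
We estimate the profile $b$ in the relation $d=\nu b$ by $\hat b=\hat g_2+2\tilde\nu\hat g_3+\frac72\tilde\nu^2\hat g_4$. Let
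\[
\varphi(u)=\min\{1,(L-u)_+\}\,\frac{u^2}{(e^u-1)^2},\qquad \varphi(0)=1 .
\]
With weights $\hat w=\varphi(\hat\ell)$, and sums over the pixels where $\hat w>0$, define
\[
\hat\nu=\frac{\sum\hat w\hat d}{\sum\hat w\hat b},\qquad
\hat\tau^2=\frac{\sum\hat w^2(e^{\hat\ell}-1)^2}{t\binom m2\bigl(\sum\hat w\hat b\bigr)^2}.
\]

\medskip\noindent\textbf{S3: Confidence.}
The precision of $\hat\nu$ is described by the function
\[
J(\lambda)=\int_0^\lambda\frac{u^3}{(e^u-1)^2}\dd u .
\]
We have $J(\lambda)\sim\lambda^2/2$ as $\lambda\to0$. The expansion $(e^u-1)^{-2}=\sum_{k\ge2}(k-1)e^{-ku}$ gives $J(\infty)=6(\zeta(3)-\zeta(4))=0.718\ldots$

\begin{thm}\label{thm:clt}
Under Assumption~\ref{ass:dense} the following statements hold uniformly over $\Theta_t$ as $t\to\infty$.
\begin{itemize}
\item[(a)] For $m\ge1$, we have $|\tilde\nu-1/N|\le t^{-1/2+o(1)}$ with probability at least $1-1/t$.
\item[(b)] For $m\ge2$ and $N\ge t^{1/6}$,
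\begin{equation}\label{eq:BE}
\sup_{s\in\R}\left|\PP\left(\frac{\hat\nu-1/N}{\hat\tau}\le s\right)-\Phi(s)\right|\le t^{o(1)}\left(\frac1N+\frac1{\sqrt t}\right),
\end{equation}
and, with probability at least $1-1/t$,
\begin{equation}\label{eq:tau}
\hat\tau^2\le\frac{1+o(1)}{\pi m(m-1)\,T\,J(Np/m)} .
\end{equation}
\end{itemize}
\end{thm}

Part (b) gives confidence intervals for large counts. Small counts are determined exactly by part (a). We combine the two by setting $\widehat N=1/\tilde\nu$ if $\tilde\nu\ge t^{-1/5}$, and $\widehat N=1/\hat\nu$ otherwise.

\begin{thm}[Exact minimax coverage]\label{thm:minimax}
Let Assumption~\ref{ass:dense} hold with $m\ge2$. Let $n,K\in\mathbb N$ and $p_0\in(0,1/2]$ be allowed to depend on $t$. Suppose that $np_0\ge2c_0$ and that
\[
\sigma:=\frac{n^2}{\sqrt{\pi m(m-1)\,T\,J(np_0/m)}}
\]
satisfies $\sigma=o(n)$. Then
\begin{equation}\label{eq:minimax}
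\sup_I\ \inf_{\theta\in\Theta_t:\ N\le n,\ p\ge p_0}\PP_\theta(N\in I)=2\Phi\Bigl(\frac K{2\sigma}\Bigr)-1+o(1),
\end{equation}
where $I$ ranges over all data-dependent sets of $K$ consecutive integers. The supremum is attained up to $o(1)$ by $I=\mathbb Z\cap[\widehat N-K/2,\widehat N+K/2)$.
\end{thm}

\begin{rem}
\begin{itemize}
\item[(i)] The estimator $\widehat N$ uses neither $n$ nor $p_0$. The condition $\sigma=o(n)$ says that the relative error tends to zero.
\item[(ii)] The case $K=1$ is exact counting. For fixed $m$ and $p_0$ and $n\to\infty$, the threshold for success with probability $1-\alpha$ is
\[
T\sim\frac{2\,\Phi^{-1}(1-\alpha/2)^2}{3\pi\,(\zeta(3)-\zeta(4))}\cdot\frac{n^4}{m(m-1)} .
\]
It does not depend on the brightness or on the radius of the segment.
\item[(iii)] If $np_0/m\to0$, then $\sigma^2\sim\frac{2m}{m-1}\,n^2/(\pi Tp_0^2)$. In general, saturation multiplies this variance by $\lambda^2/(2J(\lambda))$, with $\lambda=np_0/m$.
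\item[(iv)] By Theorem~\ref{thm:clt}(a), a single detector counts $N\le t^{1/4-\varepsilon}$ markers exactly with probability tending to one, for every fixed $\varepsilon>0$. It records no coincidences. The information comes from the distortion of the known Gaussian profile by saturation.
\end{itemize}
\end{rem}

\section{Discussion and outlook}\label{sec:disc}

\subsection{Summary}
The bias caused by a finite number of detectors can be removed by using the exact probabilities of silence. What remains is a loss of information. For a Gaussian PSF, Theorem~\ref{thm:minimax} quantifies this loss from weak signals to complete saturation of the segment.

\subsection{Future work}
Like \cite[Theorem 4.2]{P}, our results concern isolated segments with a common brightness and no background. Section~\ref{sec:dense} additionally needs an exactly Gaussian PSF, a slowly shrinking pixel size and a slowly growing scanning area. Its lower bound uses markers off the grid, so the constant need not be optimal if the markers are known to lie on it. The parameters $L$ and $\kappa$ were chosen for the proofs, and we make no claim about step S1 at experimental values of $t$. A regularized version that tolerates errors in the tail of the PSF would be needed in practice.

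\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:model}}
Put $v_j=qh(x-y_j)$. Marker $j$ hits a given set of $k$ detectors with probability $kv_j$, and $U_k$ is the average of $\prod_{i\in A}Z_i$ over all such sets $A$. This gives the product formula and the bounds on $a_1$. Expanding logarithms and using $\sum_jv_j^l=\nu^{l-1}g_l$ gives \eqref{eq:series}, and hence $b\ge g_2$. Finally,
\[
d=-\sum_j\log\Bigl(1-\frac{v_j^2}{(1-v_j)^2}\Bigr)\ge\sum_j\frac{v_j^2}{(1-v_j)^2}\ge\sum_j\log^2(1-v_j)\ge\frac{\ell^2}N .
\]
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:fixed}}
We use the following Berry--Esseen bound for the delta method \cite{PM}. Let $\bar V$ be the mean of $t$ i.i.d.\ bounded random vectors with mean $\mu$ and covariance $\Sigma$. Let $f$ be measurable and twice continuously differentiable near $\mu$, with $f(\mu)=0$ and $\nabla f(\mu)^T\Sigma\nabla f(\mu)=1$. Then $\sup_s|\PP(\sqrt tf(\bar V)\le s)-\Phi(s)|=O(t^{-1/2})$.

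The second derivative of $s\mapsto\log F(e^s)$ is the variance of the distribution on $\mathbb N$ with weights proportional to $H_le^{ls}/l$. All $H_l$ are positive, so this variance is positive. Hence $F(2q)/F(q)$ has a positive derivative, that is,
\[
W:=2F(q)F'(2q)-F(2q)F'(q)>0 .
\]
The map $(N,q)\mapsto(NF(q),NF(2q))$ has Jacobian determinant $NW$. Let $\bar V$ collect the relative frequencies of the values of $S$ at all pixels. It is a mean of $t$ i.i.d.\ bounded vectors. By the inverse function theorem, $\widehat N_R$, $\hat q$ and $\hat\sigma_R^2$ are smooth functions of $\bar V$ near $\E\bar V$. By \eqref{eq:two} their values at $\E\bar V$ are $N$, $q$ and $\sigma_R^2$. Differentiating \eqref{eq:two} gives
\[
W\dd N=\sum_{x\in\X}\Bigl(F'(q)\frac{\dd a_2(x)}{a_2(x)}-2F'(2q)\frac{\dd a_1(x)}{a_1(x)}\Bigr),
\]
so the linear term of $\widehat N_R$ has variance $\sigma_R^2/t$. If $\sigma_R>0$, the cited bound applies to both $(\widehat N_R-N)/\hat\sigma_R$ and $(\widehat N_R-N)/\sigma_R$. The exponential bound follows from continuity at $\E\bar V$ and Hoeffding's inequality.

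It remains to check that $\sigma_R>0$. If a pixel receives light from two markers, then $S$ takes each of the values $m,m-1,m-2$ there with positive probability. The variable in \eqref{eq:sigmaR} is a polynomial of exact degree two in $S$, so it is not constant. Otherwise, consider a pixel with $h(x-y_1)=\eta>0$, which is then lit by marker $1$ alone. The values of that variable at $S=m$ and $S=m-1$ differ by
\[
\frac2{mW}\Bigl(\frac{F'(q)}{1-2q\eta}-\frac{F'(2q)}{1-q\eta}\Bigr).
\]
This vanishes for at most one $\eta$, because $(1-q\eta)/(1-2q\eta)$ is strictly increasing.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:clt}}
From now on $t$ is large. We write $A\preceq B$, or $A=O_*(B)$, if $|A|\le t^{\epsilon_t}B$ for a deterministic sequence $\epsilon_t\to0$ that does not depend on the configuration or the pixel. We write $A\approx B$ if $A\preceq B\preceq A$. In particular $m$, $|\X|$ and $e^L$ are $\approx1$, and $1\preceq\lambda\le t$. Since $e^{O(\varrho)}\approx1$,
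\begin{equation}\label{eq:comp}
\lambda h(x-y_j)\approx\lambda h(x)\approx g_1(x)\qquad\text{for }|x|\le2\varrho .
\end{equation}
Let $\|P\|=\max_{|x|\le2\varrho}|P(x)|$. The first lemma shows that the terms in \eqref{eq:El} can be separated and extrapolated at a cost of $t^{o(1)}$.

\begin{lem}\label{lem:sep}
Let $P,P_1,\dots,P_L$ be polynomials on $\R^2$ of degree at most $\kappa$, and let $0\le r\le\frac32\varrho$. Then
\begin{align}
|P(v)|&\le\bigl(4eL^5(2+|v|/\varrho)\bigr)^{2\kappa}\|P\|\qquad\text{for }v\in\mathbb C^2,\label{eq:lagr}\\
\max_{l\le L}\|P_l\|&\le t^{1/L}\max_{x\in\X,\ |x|\ge r}\Bigl|\sum_{l=1}^Le_r(x)^lP_l(x)\Bigr| .\label{eq:sep}
\end{align}
\end{lem}

\begin{proof}
The ratio $\varrho L^{-5}/(\kappa\Delta)$ has order $\log\log t/(L^5\Delta\varrho)$ and thus diverges. Choose $s\in\Delta\mathbb N$ with $\frac12\varrho L^{-5}\le\kappa s\le\varrho L^{-5}$. For $\kappa+1$ nodes with spacing $s$ in $[-2\varrho,2\varrho]$, the absolute values of the Lagrange basis polynomials at $v\in\mathbb C$ sum to at most
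\[
\sum_{i=0}^\kappa\frac{(|v|+2\varrho)^\kappa}{s^\kappa\, i!\,(\kappa-i)!}\le\Bigl(\frac{2e(|v|+2\varrho)}{\kappa s}\Bigr)^\kappa .
\]
Interpolation in both variables proves \eqref{eq:lagr}, even with $\max_\Gamma|P|$ in place of $\|P\|$. Here $\Gamma\subset\{|x|\le2\varrho\}$ is any axis-parallel square grid of $(\kappa+1)^2$ points with spacing $s$. Since $L^4\log L=o(\log\log t)$, this implies
\begin{equation}\label{eq:norming}
\|P\|\le t^{O(L^{-4})}\max_\Gamma|P| .
\end{equation}

Put $\gamma=L^{-3}$ and $r_i=(r^2+2\gamma i\log t)^{1/2}\le1.6\varrho$ for $0\le i<L$. Let $\Gamma_i$ be the grid with lower left corner $(\Delta\lceil r_i/\Delta\rceil,0)$. Its points belong to $\X$ and satisfy $r_i\le|x|\le r_i+2\varrho L^{-5}$. Therefore
\[
e_r(x)^j=t^{-\gamma ij+O(L^{-4})}\qquad\text{for }x\in\Gamma_i,\ j\le L .
\]
Let $l$ maximize $B_j=\|P_j\|\,t^{-\gamma(Lj-j^2/2)}$ over $j\le L$, and let $x$ maximize $|P_l|$ on $\Gamma_{L-l}$. For every $j\le L$,
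\[
\|P_j\|\,t^{-\gamma(L-l)j}=B_j\,t^{\gamma l^2/2-\gamma(j-l)^2/2}.
\]
By \eqref{eq:norming}, the $l$th term of the sum in \eqref{eq:sep} has modulus at least $B_lt^{\gamma l^2/2-O(L^{-4})}$ at $x$. Every other term has modulus at most $B_lt^{\gamma l^2/2-\gamma/2+O(L^{-4})}$. Since $Lt^{-\gamma/2+O(L^{-4})}\to0$, the sum has modulus at least $\frac12B_lt^{-O(L^{-4})}$. Finally, $\max_j\|P_j\|\le B_lt^{\gamma L^2/2}=B_lt^{1/(2L)}$.
\end{proof}

The second lemma shows that a cluster at one point is least favourable. Its comparison with a centred Gaussian is in the spirit of the level set inequality of Nicola and Tilli \cite{NT}.

\begin{lem}\label{lem:lf}
For every configuration and every continuous non-increasing $\psi:[0,\infty)\to[0,\infty)$,
\[
\int_{\R^2}g_2\,\psi(g_1)\dd x\ge2\pi\int_0^\lambda u\,\psi(u)\dd u .
\]
\end{lem}

\begin{proof}
Let $g_1$ attain its maximum $u_0\le\lambda$ at $x_0$. Put $\psi_0=\psi-\psi(u_0)$, which is non-negative on $[0,u_0]$. The function $\log g_1(x)+|x|^2/2$ is convex, being the logarithm of a sum of exponentials of affine functions. Along a ray, $f(s)=g_1(x_0+sv)$ with $|v|=1$ therefore satisfies $(\log f)''\ge-1$ and $f'(0)=0$. Hence $-f'(s)\le sf(s)$, and
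\[
\int_0^\infty f^2\psi_0(f)\,s\dd s\ge\int_0^\infty f\psi_0(f)(-f')\dd s=\int_0^{u_0}u\,\psi_0(u)\dd u .
\]
Since $g_2\ge g_1^2$ and $\int g_2=\pi\lambda^2$, polar coordinates give
\[
\int g_2\,\psi(g_1)\ge2\pi\int_0^{u_0}u\,\psi_0(u)\dd u+2\pi\int_0^\lambda u\,\psi(u_0)\dd u .
\]
The claim follows from $\psi(u_0)\ge\psi(u)$ for $u\ge u_0$.
\end{proof}

Let $\Omega$ be the event that $|\hat a_k(x)-a_k(x)|\le\sqrt{\log t/t}$ for all $x\in\X$ and $k\le\min\{2,m\}$. Hoeffding's inequality gives $\PP(\Omega^c)\le4|\X|t^{-2}\le1/t$. All bounds on random quantities below hold pathwise on $\Omega$, so the dependence of $r$ and $\hat w$ on the data causes no difficulty.

\medskip\noindent\textbf{Locating the unsaturated pixels.}
If $\hat a_1(x)<1/2$, then $g_1(x)\ge1-a_1(x)\ge1/3$, and so $\lambda h(x)\succeq1$ by \eqref{eq:comp}. Also $\lambda t^{-2/L}\succeq1$. Whichever number attains the maximum defining $r$, we obtain $Nz=\lambda e^{-r^2/2}\succeq1$. As $\lambda\le t$, this forces $r\le\frac32\varrho$.

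At pixels with $|x|\ge r$ we have $\hat a_1\ge1/2$. There $g_1\le\ell\le1$ and $\hat\ell-\ell\preceq t^{-1/2}$. Applying \eqref{eq:comp} at $x_*=(\Delta\lceil r/\Delta\rceil,0)$ yields
\begin{equation}\label{eq:Nz}
Nz\approx1,\qquad 1\preceq\ell(x_*)\le1 .
\end{equation}

\medskip\noindent\textbf{Proof of (a).}
We have $z\le t^{-2/L}$. At pixels with $|x|\ge r$ it follows that $qh(x-y_j)\le ze^{2D\varrho}\le t^{-1/L}$. The terms $l>L$ in \eqref{eq:El} thus sum to at most $2g_1/t\le2/t$ there.

For $l\le L$ let $P_l$ be the Taylor polynomial of $E_l$ at $0$ of degree $\kappa$. Put $\omega=(\log t)^{1/3}$, so that $\omega^{-\kappa}\le t^{-3}$. The inequality $\sum_{i>\kappa}u^i/i!\le\omega^{-\kappa}e^{\omega u}$ for $u\ge0$ gives
\begin{equation}\label{eq:taylor}
|E_l(v)-P_l(v)|\le Nz\,t^{-3}e^{\omega LD|v|},\qquad v\in\mathbb C^2 .
\end{equation}
On $\X$ this is $O_*(t^{-3})$. So $(P_l)$ has residuals $O_*(t^{-1/2})$ in the least squares problem of S1. Because $|\X|\approx1$, the minimizer $(\hat P_l)$ does too. By \eqref{eq:sep}, $\|\hat P_l-P_l\|\preceq t^{-1/2}$.

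Let $v=v(G)\in\mathbb C^2$ satisfy $|v|\le8\varrho+2|G|$, as do all arguments used in S1. By \eqref{eq:lagr} and \eqref{eq:taylor},
\[
|\hat P_l(v)-E_l(v)|\preceq t^{-1/2}(40eL^5)^{2\kappa}e^{\kappa|G|/\varrho}+t^{-3}e^{2\omega LD|G|}.
\]
We have $\E_Ge^{c|G|}\le4e^{c^2}$, and $\kappa\log L$, $(\kappa/\varrho)^2$ and $(\omega L)^2$ are all $o(\log t)$. Hence $\E_G|\hat P_l(v)-E_l(v)|\preceq t^{-1/2}$. Moreover, for $x\in\X$ and $l\le4$,
\[
\E_GE_1\bigl(lx+\mathrm i\sqrt{l-1}\,G\bigr)=z\sum_je^{l\,x\cdot y_j-l|y_j|^2/2}\approx Nz\approx1 .
\]
Now \eqref{eq:ident} gives
\begin{equation}\label{eq:pilot}
\tilde\nu=\nu+O_*(t^{-1/2}),\qquad \hat g_l=g_l\bigl(1+O_*(t^{-1/2})\bigr)\quad\text{on }\X,\ l=2,3,4 .
\end{equation}
This proves (a).

\medskip\noindent\textbf{Proof of \eqref{eq:BE}.}
Let $m\ge2$ and $\nu\le t^{-1/6}$. Put $w=\varphi(\ell)$. Both $w$ and $\hat w$ vanish where $\ell>L+1$, so we only consider pixels with $\ell\le L+1$. There \eqref{eq:comp} gives $qh(x-y_j)\preceq\nu$. Consequently
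\begin{equation}\label{eq:indep}
a_1\approx1,\qquad b\preceq1,\qquad a_k=a_1^k\bigl(1+O_*(\nu)\bigr)\quad\text{for }k\le\min\{4,m\}.
\end{equation}
The terms $l\ge5$ of $b$ in \eqref{eq:series} sum to $O_*(\nu^3)$, and $\nu^3\le t^{-1/2}$. So $\hat b-b\preceq t^{-1/2}$ by \eqref{eq:pilot}. Since $\varphi$ is Lipschitz uniformly in $t$, also $\hat w-w\preceq t^{-1/2}$. A Taylor expansion gives $\hat d-d=\bar\xi_x+O_*(1/t)$, where $\bar\xi_x\preceq t^{-1/2}$ is the average over the pulses at $x$ of the centred variable
\[
\xi_x=\frac{2U_1}{a_1}-\frac{U_2}{a_2}-1=\binom m2^{-1}\sum_{i<j}\Bigl(\frac{Z_i+Z_j}{a_1}-\frac{Z_iZ_j}{a_2}-1\Bigr).
\]
If the $Z_i$ were independent, the summands would equal $-(Z_i-a_1)(Z_j-a_1)/a_1^2$. They would then be uncorrelated, each with variance $(e^\ell-1)^2$. As $\xi_x^2$ is an average of terms involving at most four detectors, \eqref{eq:indep} shows that in fact
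\[
\E\xi_x^2=\binom m2^{-1}(e^{\ell(x)}-1)^2+O_*(\nu).
\]
Put $V=\sum w^2(e^\ell-1)^2$ and $B=\sum wb$. By Lemma~\ref{lem:model},
\begin{equation}\label{eq:VB}
V\le\sum w\ell^2\le B\preceq1 .
\end{equation}
The pixel $x_*$ in \eqref{eq:Nz} shows that $V\succeq1$. The empirical versions of $V$ and $B$ therefore have relative error $O_*(t^{-1/2})$. Using $d=\nu b$, we obtain
\[
\frac{\hat\nu-\nu}{\hat\tau}=\frac{\sqrt{t\binom m2}\,\sum\hat w\bigl[(\hat d-d)-\nu(\hat b-b)\bigr]}{\bigl(\sum\hat w^2(e^{\hat\ell}-1)^2\bigr)^{1/2}}
=\sqrt{\frac{t\binom m2}V}\,\sum_xw(x)\bar\xi_x+O_*(\nu+t^{-1/2}).
\]
The leading term is $t^{-1/2}$ times a sum of $t$ i.i.d.\ centred variables. These are bounded by $O_*(1)$ and have variance $1+O_*(\nu)$. The classical Berry--Esseen theorem, the Lipschitz continuity of $\Phi$ and $\PP(\Omega^c)\le1/t$ prove \eqref{eq:BE}.

\medskip\noindent\textbf{Proof of \eqref{eq:tau}.}
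By \eqref{eq:VB}, $\hat\tau^2\le(1+o(1))/(t\binom m2B)$. It suffices to show that $\Delta^2B\ge(1-o(1))\,2\pi J(\lambda)$.

For $|x|\le2\varrho-1$ let $x'\in\X$ be a nearest pixel. Since $|\nabla\log g_l|\le l(2\varrho+D)$ on the scanning disc and $\Delta\varrho\to0$, we have $g_l(x')=(1+o(1))g_l(x)$ for $l=1,2$. If $g_1(x)\le L$, then $qh(x'-y_j)\preceq\nu$, and so $\ell(x')=(1+o(1))g_1(x)$. Recall that $b\ge g_2$, and that $\varphi$ is non-increasing and vanishes beyond $L$. For some $\epsilon=\epsilon_t\downarrow0$ we thus have
\[
w(x')b(x')\ge(1-\epsilon)\,g_2(x)\,\varphi\bigl((1+\epsilon)g_1(x)\bigr)\qquad\text{for all }|x|\le2\varrho-1 .
\]
The integral of $g_2$ over $|x|>2\varrho-1$ is at most $\pi\lambda^2e^{-(2\varrho-1-D)^2}\preceq t^{-2}$. Lemma~\ref{lem:lf} now gives
\begin{align*}
\Delta^2B&\ge2\pi(1-\epsilon)\int_0^\lambda u\,\varphi((1+\epsilon)u)\dd u-O_*(t^{-2})\\
&\ge\frac{2\pi(1-\epsilon)}{(1+\epsilon)^2}\,J(\min\{\lambda,L-1\})-O_*(t^{-2}).
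\end{align*}
Since $L\to\infty$, $J(\infty)<\infty$ and $J(\lambda)\succeq1$, the claim follows.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:minimax}}
In this proof $\lambda$ stands for $np_0/m$. By passing to subsequences we may assume that $\lambda$ converges in $[0,\infty]$ and that $K/\sigma\to c\in[0,\infty]$.

\medskip\noindent\textbf{Attainability.}
We work on $\Omega$. If $\tilde\nu\ge t^{-1/5}$, then \eqref{eq:pilot} gives $N\le2t^{1/5}$ and $\widehat N-N\preceq t^{2/5-1/2}$, so $N\in I$. This case always occurs when $N<t^{1/6}$.

Now let $N\ge t^{1/6}$. The function $J$ is increasing, and $J(u)/u^2$ is decreasing because $u/(e^u-1)$ is. Hence $J(Np/m)/N^2\ge J(\lambda)/n^2$, and \eqref{eq:tau} gives $N\hat\tau\le(1+o(1))\sigma/n=o(1)$. Fix $0<c'<c/2$; for $c=0$ there is nothing to prove. On the event $|\hat\nu-\nu|\le c'\hat\tau$,
\[
|1/\hat\nu-N|=\frac{N^2|\hat\nu-\nu|}{|1+N(\hat\nu-\nu)|}\le(1+o(1))\,c'\sigma<K/2 .
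\]
By \eqref{eq:BE}, the coverage is uniformly at least $2\Phi(c')-1-o(1)$. Let $c'\uparrow c/2$.

\medskip
For the converse we may assume $c<\infty$. We have $\sigma\approx n^2t^{-1/2}$ and $1\le K=O(\sigma)=o(n)$, so $t^{1/4}\preceq n\preceq t^{1/2}$. Fix $M\in\mathbb N$ and $\varepsilon>0$. The bounds below may depend on both and on the chosen subsequence. For $0\le i\le M$ put
\[
N_i=n-iK,\qquad \nu_i=1/N_i\preceq t^{-1/4},\qquad \delta_i=\nu_i-\nu_0\preceq t^{-1/2}.
\]
We construct configurations $\theta_i$ with $N_i$ markers such that consecutive ones are hard to distinguish, even when all of $(Z_1,\dots,Z_m)$ is observed. A change of $N$ affects both the marginal law of each detector and the correlation between detectors. We move the markers so as to cancel almost all of the first effect. The positions are specified through their moments, as is common in lower bounds for Gaussian mixtures \cite{WY}.

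\medskip\noindent\textbf{Step 1: Choice of a polynomial.}
Let $u(x)=\lambda h(x)$. For a polynomial $Q$ in one variable put
\[
\iota_1(u)=\frac{u^2\,(Q(\log u)-u/2)^2}{e^u-1},\qquad \iota_2(u)=\frac{u^4}{(e^u-1)^2}.
\]
We claim that $Q$ can be chosen independently of $t$ so that, for large $t$,
\begin{equation}\label{eq:iota}
\Delta^2\sum_{x\in\X}\iota_1(u(x))\le\varepsilon J(\lambda),\qquad
\Delta^2\sum_{x\in\X}\iota_2(u(x))\le(1+o(1))\,2\pi J(\lambda).
\end{equation}
The function $\log u$ oscillates by $O(\Delta\varrho)=o(1)$ on each pixel cell. It maps Lebesgue measure to $2\pi\dd v$ on $(-\infty,\log\lambda)$. Since $\iota_2(u)/u^2$ is decreasing, the second bound follows.

If $\lambda\to0$, take $Q=0$. Then $\iota_1(u)\le u^3/4$, and the first expression is $O(\lambda^3)=o(J(\lambda))$. Otherwise $J(\lambda)$ is bounded away from zero. For fixed $Q$ the derivative of $v\mapsto\iota_1(e^v)$ is $O(e^{-|v|/2})$, so the first expression is at most
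\[
2\pi\int_\R\bigl(Q(v)-e^v/2\bigr)^2\frac{e^{2v}}{\exp(e^v)-1}\dd v+o(1).
\]
Polynomials are dense in $L^2$ of any measure on $\R$ that integrates $e^{a|v|}$ for some $a>0$. The weight above does so for $a=1/2$, and $e^v$ belongs to its $L^2$ space. The integral can thus be made arbitrarily small, which proves \eqref{eq:iota}.

\medskip\noindent\textbf{Step 2: The configurations.}
Let $s=\max\{1,\deg Q\}$ and $\eta=t^{-1/(8s)}$. Multi-indices $\alpha\in\mathbb N_0^2$ range over $|\alpha|\le8s$.

Consider the map that sends $k=(8s)^2$ points in the open unit disc to their empirical moments of orders $1\le|\alpha|\le8s$. At an $8s\times8s$ grid its differential is surjective. Indeed, a polynomial of degree at most $8s$ whose gradient vanishes on this grid is constant. The image therefore contains a neighbourhood of the moment vector $(\mu_\alpha)$ of the grid. Repeating each of $k$ points $\lfloor N/k\rfloor$ times, and placing the rest of $N$ points at the origin, multiplies these moments by $k\lfloor N/k\rfloor/N\to1$. Hence, for all large $N$, every vector in a fixed smaller neighbourhood of $(\mu_\alpha)$ is the moment vector of $N$ points in the unit disc. (Compare the averaging sets of \cite{SZ}.) Put $\mu_0=1$.

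For $x\in\X$, $|y|\le\eta$ and $l\le3$, Taylor's formula gives
\begin{equation}\label{eq:herm}
h(x-y)^l=h(x)^l\Bigl(\sum_\alpha A_{l,\alpha}(x)y^\alpha+O_*(1/t)\Bigr)
\end{equation}
with fixed polynomials $A_{l,\alpha}$, where $A_{l,0}=1$. The $\alpha!A_{1,\alpha}$ are the Hermite polynomials. Since $\log u(x)=\log\lambda-|x|^2/2$, we can write
\[
Q(\log u(x))=\sum_\alpha\gamma_\alpha A_{1,\alpha}(x),\qquad \gamma_\alpha=O(\log^st),\qquad \gamma_\alpha=0\ \text{ for }|\alpha|>2s .
\]
Choose $q_i$ and points $y_1,\dots,y_{N_i}$ with $|y_j|\le\eta$ such that
\begin{equation}\label{eq:mom}
q_i\sum_{j=1}^{N_i}y_j^\alpha=\lambda\bigl(\eta^{|\alpha|}\mu_\alpha-\delta_i\gamma_\alpha\bigr),\qquad|\alpha|\le8s .
\end{equation}
The equation for $\alpha=0$ defines $q_i$. The others prescribe moments of the points $y_j/\eta$ that converge to $\mu_\alpha$, because $\delta_i\gamma_\alpha\eta^{-|\alpha|}\preceq t^{-1/4}$. So they can be solved.

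Let $\theta_i$ be this configuration, with brightness $p_i=mq_i$. The ratio $p_i/p_0=(1-\delta_i\gamma_0)(1+n\delta_i)$ tends to $1$, and it is at least $1$ because $\gamma_0=o(n)$. Also $N_ip_i\sim np_0$. Hence all $\theta_i$ belong to the class in \eqref{eq:minimax}.

Fix $i<M$ and put $\delta=\nu_{i+1}-\nu_i\sim K/n^2$. By \eqref{eq:herm} and \eqref{eq:mom}, the functions $g_l^{(i)}$ belonging to $\theta_i$ satisfy, on $\X$ and for $l\le3$,
\begin{equation}\label{eq:gdiff}
\begin{gathered}
g_l^{(i)}=u^l(1+O_*(\eta)),\qquad g_l^{(i+1)}-g_l^{(i)}=u^l\,O_*(t^{-1/2}),\\
g_1^{(i+1)}-g_1^{(i)}=u\bigl(-\delta Q(\log u)+O_*(1/t)\bigr).
\end{gathered}
\end{equation}
In addition, $g_l\le(2u)^l$ for all $l$ and each of the configurations.

\medskip\noindent\textbf{Step 3: The likelihood ratio of one pulse.}
At pixels with $u>\log^2t$ we have $a_1\le e^{-u/2}$. With probability $1-o(1)$ no detector is ever silent at any of them, under any $\theta_i$. We may discard these pixels and assume $t^{-3}\le u\le\log^2t$.

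Let $f_i$ be the probability mass function of the number of photons in one pulse under $\theta_i$, and let $\mathcal G_i(z)$ be its generating function. With $v=mu(1-z)$ and $|v|\preceq1$,
\[
\log\mathcal G_i(z)=-\sum_{l\ge1}\frac{v^l}l\,\nu_i^{l-1}\,\frac{g_l^{(i)}}{u^l}.
\]
The terms $l\ge4$ sum to $O_*(t^{-3/4})$, and $\eta\ge t^{-1/8}$. So \eqref{eq:gdiff} gives
\begin{equation}\label{eq:pgf}
\mathcal G_i=e^{-v}(1+O_*(\eta)),\qquad
\mathcal G_{i+1}-\mathcal G_i=e^{-v}\Bigl(\delta\bigl(vQ(\log u)-\tfrac12v^2\bigr)+O_*(\eta t^{-1/2})\Bigr).
\end{equation}
Here $e^{-v}$ is the generating function of the Poisson law $f$ with mean $mu$. The main term of the difference is $\delta\,\mathcal De^{-v}$, where
\[
\mathcal D=-uQ(\log u)\,\partial_u-\tfrac12u^2\partial_u^2 .
\]
For $1\le j\le j_*=m\log^3t$ apply Cauchy's estimate on the circle $|z|=j/(mu)$. On it $|v|\le mu+j\preceq1$ and
\[
|e^{-v}z^{-j}|\le e^{j-mu}(mu/j)^j\le e\sqrt j\,f(j).
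\]
For $j=0$ evaluate \eqref{eq:pgf} at $z=0$. For all $0\le j\le j_*$ we obtain
\[
f_i(j)=f(j)(1+O_*(\eta)),\qquad f_{i+1}(j)-f_i(j)=\delta\,\mathcal Df(j)+f(j)\,O_*(\eta t^{-1/2}).
\]
For $j>j_*$, each of $f_i(j)$, $f_{i+1}(j)$ and $f(j)$ is at most $(2mu)^j/j!\le(2e/\log t)^j$, and $\mathcal Df(j)\preceq j^2f(j)$. The absolute values of all these terms sum to at most $e^{-j_*}$.

The conditional law of $(Z_1,\dots,Z_m)$ given the photon number depends only on $m$. It transforms $f_i$ into the law $\Pi_i$ of the detector pattern. It transforms $f$ into the law $\Pi$ under which the $Z_k$ are independent with mean $e^{-u}$. Every pattern has $\Pi$-probability at least $e^{-m\log^2t}\ge te^{-j_*}$. Therefore, for every pattern,
\begin{equation}\label{eq:LR}
\frac{\Pi_i}\Pi=1+O_*(\eta),\qquad X:=\frac{\Pi_{i+1}}{\Pi_i}-1=\delta\,\mathcal S+O_*(\eta t^{-1/2}),\qquad \mathcal S=\frac{\mathcal D\Pi}\Pi,
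\end{equation}
provided that $\mathcal S\preceq1$, which we now check.

Put $W_k=(Z_k-e^{-u})/(1-e^{-u})$. Differentiating the product $\Pi$ gives $\partial_u\Pi/\Pi=-\sum_kW_k$ and $\partial_u^2\Pi/\Pi=\sum_kW_k+2\sum_{k<k'}W_kW_{k'}$. Thus
\[
\mathcal S=u\bigl(Q(\log u)-u/2\bigr)\sum_kW_k-u^2\sum_{k<k'}W_kW_{k'} .
\]
Since $|uW_k|\le1+u$, indeed $\mathcal S\preceq1$. Under $\Pi$ the $W_k$ are independent and centred with variance $1/(e^u-1)$. Hence
\begin{equation}\label{eq:score}
\E_\Pi\mathcal S^2=m\,\iota_1(u)+\binom m2\iota_2(u).
\end{equation}

\medskip\noindent\textbf{Step 4: Conclusion.}
Under $\theta_i$ the variables $X$ of the at most $t|\X|\approx t$ retained pulses are independent, centred and uniformly $o(1)$. By \eqref{eq:iota}, \eqref{eq:LR} and \eqref{eq:score},
\[
\sum\E X^2\le(1+\varepsilon+o(1))\,\delta^2\,\pi m(m-1)\,T\,J(\lambda)+O_*(\eta)\longrightarrow(1+\varepsilon)c^2 .
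\]
Take any subsequence along which $\sum\E X^2\to\beta^2$ with $\beta\ge0$. Then $\sum X^2\to\beta^2$ in probability by Chebyshev's inequality, and $\sum X$ converges in law to $\mathcal N(0,\beta^2)$ by Lindeberg's theorem. The logarithm of the likelihood ratio $\Lambda=\prod(1+X)$ therefore converges in law to $\mathcal N(-\beta^2/2,\beta^2)$. The total variation distance $\E(1-\Lambda)_+$ tends to $2\Phi(\beta/2)-1$. Consequently
\[
\limsup_{t\to\infty}\operatorname{TV}(\PP_{\theta_i},\PP_{\theta_{i+1}})\le2\Phi\bigl(\tfrac12c\sqrt{1+\varepsilon}\bigr)-1 .
\]
A set of $K$ consecutive integers contains at most one of the $N_i$. Let $\mathfrak p_i$ be the probability mass function of the data under $\theta_i$. Since $\max_i\mathfrak p_i\le\mathfrak p_0+\sum_{i<M}(\mathfrak p_{i+1}-\mathfrak p_i)_+$, every $I$ satisfies
\[
\sum_{i=0}^M\PP_{\theta_i}(N_i\in I)\le1+\sum_{i<M}\operatorname{TV}(\PP_{\theta_i},\PP_{\theta_{i+1}}).
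\]
The upper limit of the left side of \eqref{eq:minimax} is thus at most $(M+1)^{-1}+2\Phi(\frac12c\sqrt{1+\varepsilon})-1$. Letting $M\to\infty$ and $\varepsilon\to0$ completes the proof.\hfill$\Box$

\end{document}
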